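# Nearly Instance-optimal Order Recovery through All-Pass Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy samples are needed to recover the order $n$ of a given stable linear system? We study this question for white Gaussian inputs, Gaussian output noise of known variance, and no process noise. Let $\Delta$ be the $\mathcal H_2$ distance from the system to the systems of lower order. Any estimator that rarely overestimates the order needs a number of samples proportional to $\Delta^{-2}$. We introduce All-Pass Refinement, an algorithm that attains this bound for every system, up to a factor $d\,\mathrm{polylog}(\tau d)$ and a burn-in nearly linear in $\tau$. Here $d$ is the number of inputs and outputs, and $\tau$ is any window long enough for the order and the memory of the system. The guarantee holds for a single trajectory and for multiple trajectories. It can improve on Hankel singular value thresholding by a factor $n$, up to logarithms, because the algorithm resolves singular values far below the spectral norm of the noise.

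## 1 Introduction

The order of a linear time-invariant (LTI) system is the rank of its Hankel matrix, and subspace methods such as the Ho-Kalman algorithm [3] need it as an input. It is usually estimated by counting the singular values of a noisy Hankel matrix that exceed the noise level. Zheng, Jedra and Proutière [1] analyzed this rule, under the name Thresholded Ho-Kalman. For a Hankel matrix $H_\tau$ with window $\tau$, their guarantee requires at least $(\sigma_z^2/\sigma_u^2)\,\tau/s_n^2(H_\tau)$ samples, where $\sigma_u^2$ and $\sigma_z^2$ are the input and noise variances. They left open the fundamental limit for estimating the rank.

There is a natural candidate for this limit. If $\Delta$ is the $\mathcal H_2$ distance to the systems of lower order, a change of measure shows that about $(\sigma_z^2/\sigma_u^2)\Delta^{-2}\log(1/\delta)$ samples are necessary at confidence $1-\delta$. This is the cost of distinguishing two *known* systems. Our learner knows neither of them, and with so few samples its parametric estimation error is about $\sqrt n\,\Delta$. It is therefore not clear that the candidate can be approached.

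We prove that it can. For every stable system and every sufficiently long window $\tau$ (Assumption 3.1), our algorithm recovers $n$ from

$$
\frac{\sigma_z^2}{\sigma_u^2}\,\frac{d\;\mathrm{polylog}(\tau d)}{\Delta^2}\,\log\frac1\delta
$$

samples, after a burn-in nearly linear in $\tau$. The order and the memory enter this expression only through logarithms. For a fixed number of inputs and outputs, and beyond the burn-in, this determines the sample complexity of order recovery, system by system, up to logarithmic factors. These factors are large, so the result concerns fundamental limits rather than practical performance.

The proof has three ingredients. First, $1/\Delta$ is essentially the $L^2\to L^\infty$ norm of the pseudo-inverse of the Hankel operator. Second, once artificial imaginary noise is added to the data, this norm controls the perturbation theory of Hankel matrices, in place of the spectral norm. Third, we locate the signal subspace by refining the all-pass factor of the system over logarithmically many scales.

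## 2 Related work

Finite-time analyses of Hankel estimation and of the Ho-Kalman algorithm include [4, 5]. Lee [6] applies the SVD at several window lengths and, for a known order, obtains an $\mathcal H_2$ error of order $\sqrt{nd/T}$ up to logarithms. Bringing this bound below $\Delta$ takes about $nd/\Delta^2$ samples. Order estimation is studied asymptotically in [9], and for the matrix pencil method in [10]. The finite-sample guarantees of [1, 7, 8] compare Hankel singular values with a norm of the estimation error. Instance-specific limits for the rank-adaptive estimation of unstructured matrices are given in [2]. We know of no earlier order estimator whose sample complexity scales as $\Delta^{-2}$ without a polynomial factor of $n$ or $\tau$.

Several of our tools come from other areas. In the scalar case, the link between $\mathcal H_2$ approximation and Hankel operators on bounded functions is due to Baratchart and Seyfert [11]; see also [12]. We combine it with the lurking isometry argument of interpolation theory [13]. Adding imaginary noise to remove bias is an idea of Stefanski [15]. That non-Hermitian noise can move eigenvalues less than singular values is exploited in [16, 17]. Iteratively adapted filters and rational bases are classical in identification [18, 19]. One-sided guarantees are in the spirit of [8, 20].

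## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $s_i$ for the $i$-th largest singular value, and $\dagger$ for the pseudo-inverse.

The letters $z,w$ without indices denote points of the unit circle, and $dw$ is the uniform probability measure. For a vector or matrix function $x$ on the circle, $\|x\|_2$ and $\|x\|_\infty$ are the usual norms, and $\mathrm{Lip}(x)$ is the Lipschitz constant in the angle. The Hardy space $\mathbb H^2$ consists of the series $x=\sum_{j\ge0}x_jz^j$ with square-summable complex vector coefficients. The orthogonal projection onto it is $P_+$. Operators act on matrix functions column by column.

We let $\|K\|_{2\to\infty}=\sup_{\|y\|_2\le1}\|Ky\|_\infty$, and define $\|K\|_{\infty\to\infty}$ likewise. If $K$ has an integral kernel, $\|K\|_{\max}=\sup_{z,w}\|K(z,w)\|$. Then

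$$
\|KL^*\|_{\max}\le\|K\|_{2\to\infty}\|L\|_{2\to\infty}.\tag{1}
$$

A standard complex Gaussian variable has independent $\mathcal N(0,1/2)$ real and imaginary parts. The symbols $\lesssim$, $O(\cdot)$ and $c$ stand for universal constants, and $c$ may change between lines. In a hypothesis, $\gtrsim$ requires a sufficiently large universal constant.

### 3.2 Model and assumptions

We use the model of [1]:

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,\qquad x_1=0.
$$

The inputs $u_t\sim\mathcal N(0,\sigma_u^2I_{d_u})$ and the noises $z_t\sim\mathcal N(0,\sigma_z^2I_{d_y})$ are independent, with known variances. The realization is real and minimal, of order $n\ge1$, and $A$ has spectral radius $\rho<1$. We set $d=d_u+d_y$. The total number of samples is $T$, and $\delta\in(0,1/4)$.

Let $g_t=CA^tB$ and $G_\tau=(g_0,\dots,g_{2\tau-2})$. The Hankel matrix is $H_\tau=\mathcal H(G_\tau)=(g_{i+j})_{0\le i,j<\tau}$. The *distance to lower order* is

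$$
\Delta=\inf_{g'}\Big(\sum_{t\ge0}\|g_t-g'_t\|_F^2\Big)^{1/2},
$$

where $g'$ ranges over the real stable systems of order less than $n$, including the zero system.

**Assumption 3.1.** The window satisfies

$$
\tau\ge\frac{2n}{1-\rho}\qquad\text{and}\qquad\sum_{t\ge\tau}\|g_t\|_F\le\frac{\delta\,\sigma_z}{\sigma_u\sqrt T}.
$$

Since $g_t$ decays geometrically, the second condition only asks that $\tau$ grow logarithmically with $T$. Outside the burn-in, the window enters our bounds only through

$$
\ell=\ell_0+\log(\tau d).
$$

The learner may therefore take the largest window that the burn-in allows. Here $\ell_0$ is a sufficiently large universal constant. It is chosen last, and no constant hidden in $\lesssim$ depends on it.

### 3.3 The Hankel operator and its all-pass factors

We call a square rational matrix function $b$ *inner*, or all-pass, if it is analytic on the closed disk and unitary on the circle. The space $\mathcal K_b=\mathbb H^2\ominus b\mathbb H^2$ has dimension equal to the McMillan degree of $b$. The orthogonal projection $P_b$ onto it has kernel

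$$
P_b(z,w)=\frac{I-b(z)b(w)^*}{1-z\bar w}.\tag{2}
$$

We have $\|P_b(z,w)\|\lesssim\min(\mathrm{Lip}(b),|z-w|^{-1})$, and therefore

$$
\|P_b\|_{2\to\infty}^2\lesssim\mathrm{Lip}(b),\qquad\|P_b\|_{\infty\to\infty}\lesssim\log(2+\mathrm{Lip}(b)).\tag{3}
$$

The Hankel operator acts on $\mathbb H^2$ by $(Hx)_i=\sum_jg_{i+j}x_j$. Finite Hankel matrices act on $\mathbb H^2$ after padding with zeros. By the theorems of Kronecker and Beurling–Lax [14],

$$
\ker H=\Theta\,\mathbb H^2,\qquad\ker H^*=\tilde\Theta\,\mathbb H^2
$$

for inner functions $\Theta,\tilde\Theta$ of degree $n$, the *all-pass factors*. Each is a product of $n$ Blaschke–Potapov factors whose zeros have modulus at most $\rho$. Their Lipschitz constants are thus at most $2n/(1-\rho)$.

A tilde always marks the output side. The adjoint $H^*$ is the Hankel operator of the transposed system, which has the same $\Delta$. Every statement about the input side therefore also holds for the output side.

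## 4 The distance to lower order

No finite sample can exclude a very weak additional mode. The natural uniform requirement is therefore one-sided. We call an estimator $\hat n$ *$\delta$-safe* if, for every stable system, it exceeds the true order with probability at most $\delta$.

**Proposition 4.1.** Suppose that the $T$ samples come from one or several trajectories started at zero. If $\hat n$ is $\delta$-safe and recovers the order of a given system with probability at least $1-\delta$, then

$$
T\ge\frac{2\sigma_z^2}{\sigma_u^2\Delta^2}\log\frac1{2.4\,\delta}.
$$

This bound is standard, and the work lies in matching it. The first step is to express $\Delta$ through the Hankel operator.

**Proposition 4.2.** (a) For every $\tau$, we have $\Delta\ge s_n(H_\tau)/\sqrt\tau$.

(b) We have
$$
1\le\Delta\,\|H^\dagger\|_{2\to\infty}\lesssim\log\Big(2+\frac{2n}{1-\rho}\Big).
$$

Singular value thresholding is governed by $\|H^\dagger\|=1/s_n(H)$. Part (b) shows that the lower bound is governed by a different norm of the same operator.

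## 5 All-Pass Refinement

In this section we are given $\hat G=G_\tau+\epsilon W$, where $W$ has independent real $\mathcal N(0,1)$ entries and $\epsilon>0$ is known. Sections 6 and 7 obtain such an estimate from trajectories. We set

$$
\kappa=\ell^{-9},\qquad\beta=\ell^{-7/2},\qquad q=\lceil20\ell\rceil,\qquad\sigma^2=4qr\epsilon^2,
$$

where $r$ is the smallest odd integer with $r\ge8\log(1/\delta)$. Let $m_0$ be the power of two in $[\tau/\kappa,2\tau/\kappa)$, and let $D=m_0^3$.

### 5.1 Perturbation below the noise level

Draw a real standard Gaussian array $W'$. Draw also standard complex Gaussian arrays $W_1,\dots,W_{2qr}$, and let $W_{\rm av}$ be their average. Define

$$
\hat G_j=\hat G+i\epsilon W'+\sigma(W_j-W_{\rm av}).
$$

A covariance computation shows that the arrays $(\hat G_j-G_\tau)/\sigma$ are independent and standard complex Gaussian.

An inner function is *admissible* if it equals $FO^{-1}$, where $F$ and $O$ are matrix polynomials of degree at most $2D$ and $\|O-I\|_\infty\le1/2$. For admissible $a,\tilde a$, a *fresh compression* is the operator

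$$
\hat M=P_{\tilde a}\,\mathcal H(\hat G_j)\big|_{\mathcal K_a}=M_\tau+Z,\qquad M_\tau=P_{\tilde a}H_\tau\big|_{\mathcal K_a},
$$

from $\mathcal K_a$ to $\mathcal K_{\tilde a}$, where the index $j$ has not been used before.

**Proposition 5.1.** Let $Z,Z'$ be the noise parts of two fresh compressions. Let $\mathcal Z$ be either $Z$ or $\begin{pmatrix}0&-Z'^*\\Z&0\end{pmatrix}$. Let $K$ be a deterministic operator from the codomain of $\mathcal Z$ to its domain, with $\|K\|_{2\to\infty}\le R$. With probability at least $1-e^{-10\ell}$,

$$
\|K(\mathcal ZK)^j\|_{2\to\infty}\le R\,\theta^j\quad\text{for all }j\ge0,\qquad\theta=c_0\,\sigma\sqrt d\,\ell^2R,
$$

where $c_0$ is a universal constant.

The norm of $\mathcal ZK$ may be large, yet Neumann series converge as soon as $\theta<1$. The proof relies on the circular symmetry provided by the imaginary noise.

### 5.2 The algorithm

We use three subroutines.

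*Probe.* Given $a,\tilde a$ and a scale $m$, take two fresh compressions $\hat M,\hat M'$ and set $\eta=\sigma\sqrt{dm}\,\ell^{11}$. Let $\hat Q$ be the upper left block of

$$
\eta\begin{pmatrix}\eta I&-\hat M'^*\\\hat M&\eta I\end{pmatrix}^{-1}.
$$

Return $\hat\Pi=\hat Q\hat Q^*$. This estimates the projection onto the null space of the compression. The lower right block gives the estimate for the output side.

*Rounding to an inner function.* Given a matrix function $f$, let $F=P_+\mathcal Ff$, where $\mathcal F$ is the Fejér mean of degree $D$. If $\|F^*F-I\|_\infty\le\ell^{-9/4}$, set $\mathrm{In}(f)=FO^{-1}$. Here $O$ is the polynomial near $I$ with $O^*O=F^*F$ constructed in Appendix A.5.

*Patch.* Given a kernel $S$, let $\alpha_l=e^{2\pi il/m}$, and let $U_l$ be the unitary polar factor of $S(\alpha_{l+1},\alpha_l)$. Set $\Gamma_0=I$ and $\Gamma_{l+1}=U_l\Gamma_l$. Write $\Gamma_m=e^{i\Omega}$ with $\Omega$ Hermitian and $\|\Omega\|\le\pi$. For $0\le l<m$ and $z$ on the arc from $\alpha_l$ to $\alpha_{l+1}$, define

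$$
\mathrm{Patch}_m(S)(z)=S(z,\alpha_l)\,\Gamma_l\,e^{-il\Omega/m}.
$$

Finally, let $k_m(z)=\big(h^{-1}\sum_{s=0}^{h-1}z^s\big)^2$, where $h=\lceil m/2\rceil$.

> **Algorithm 1: one run of All-Pass Refinement**
>
> Set $b\leftarrow z^{m_0}I_{d_u}$ and $\tilde b\leftarrow z^{m_0}I_{d_y}$.
>
> **For** $m=m_0,m_0/2,\dots,1$, on the input and output sides in parallel:
> 1. $\hat\Pi\leftarrow\mathrm{Probe}(z^mb,z^m\tilde b,m)$
> 2. $a\leftarrow\mathrm{In}\big(z^m\int k_m(w\bar z)\,\hat\Pi(z,w)\,b(w)\,dw\big)$
> 3. $\hat\Pi\leftarrow\mathrm{Probe}(a,\tilde a,m)$
> 4. $S(z,w)\leftarrow a(z)a(w)^*+(1-z\bar w)\,\hat\Pi(z,w)$
> 5. $b\leftarrow\mathrm{In}\big(z^{\lfloor m/2\rfloor}\,\mathrm{Patch}_m(S)\big)$
>
> **Test.** Take fresh compressions $\hat M_0,\dots,\hat M_q$ for $(b,\tilde b)$, and form
> $$\Xi=(I-\hat M_0^{-1}\hat M_q)\cdots(I-\hat M_0^{-1}\hat M_1).$$
> **Return** $\dim\mathcal K_b$ if $\|\Xi\|\le8^{-q}$. Return $0$ otherwise, or if any step is undefined.

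The estimator $\hat n$ is the median of $r$ runs. A run has at most $3\ell$ scales, so it uses at most $2q$ of the arrays $\hat G_j$. It consists of linear algebra, Fourier coefficients and spectral factorizations, all of size polynomial in $\tau d$. We treat these operations as exact.

### 5.3 Guarantees

We say that an admissible $a$ is *$(\Lambda,\gamma)$-matched* if $\|a-\Theta\phi\|_\infty\le\gamma$ for some inner $\phi$ with $\mathrm{Lip}(\phi)\le\Lambda$. In that case $\mathcal K_a$ is close to $\mathcal K_\Theta\oplus\Theta\mathcal K_\phi$. It consists of the signal subspace and a surplus on which $H$ vanishes.

When $\Lambda\lesssim m$, Proposition 5.1 lets us measure the surplus with a threshold $\eta$ proportional to $\sqrt m$ rather than $\sqrt\tau$. Steps 1–2 remove the error inherited from earlier scales. Steps 3–5 halve the surplus.

The analysis uses the conditions

$$
\tau\ge\frac{2n}{1-\rho},\qquad\sum_{t\ge\tau}\|g_t\|\le\epsilon,\qquad\Delta^2\ge\sigma^2d\,\ell^{33}.\tag{4}
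$$

**Proposition 5.2.** Assume (4). Let $a,\tilde a$ be $(\Lambda,\gamma)$-matched, with $\Lambda\lesssim m\le m_0$ and $\kappa\le\gamma\le\beta$. Let $\Pi$ be the projection onto $\mathcal K_a\cap\ker H$, and let $\Pi_0=\Theta P_\phi\Theta^*$. With probability at least $1-e^{-10\ell}$, on both sides,

$$
\|\hat\Pi-\Pi\|_{\max}\lesssim\kappa m,\qquad\|\Pi-\Pi_0\|_{\max}\lesssim\gamma\ell m.
$$

**Proposition 5.3.** Assume (4). There is a universal constant $c_2$ with the following properties.

(a) The initial $b,\tilde b$ are $(c_2m_0,\beta)$-matched.

(b) Suppose that $b,\tilde b$ are $(c_2m,\beta)$-matched at the start of scale $m$. With probability at least $1-2e^{-10\ell}$, they are $(c_2m/2,\beta)$-matched at its end, and $(0,\beta)$-matched if $m=1$.

**Proposition 5.4.** (a) If $\dim\mathcal K_b>n$, the test accepts with probability at most $2^{-q}$.

(b) Assume (4), and let $b,\tilde b$ be $(0,\beta)$-matched. Then $\dim\mathcal K_b=n$, and the test accepts with probability at least $1-3e^{-\ell}$.

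These propositions give our main result.

**Theorem 5.5.** Let $\hat n$ be the output of All-Pass Refinement on $\hat G=G_\tau+\epsilon W$.

*(a) No overestimation.* For every system, every $\tau$ and every $\epsilon$, we have $\mathbb P(\hat n>n)\le\delta$.

*(b) Order recovery.* Suppose that $\tau\ge2n/(1-\rho)$, that $\sum_{t\ge\tau}\|g_t\|\le\epsilon$, and that
$$
\Delta^2\gtrsim\epsilon^2\,d\,\ell^{34}\log(1/\delta).
$$
Then $\hat n=n$ with probability at least $1-\delta$.

*(c) All-pass factor.* Under the conditions of (b), each run produces, with probability at least $3/4$, an inner $b$ of degree $n$ such that $\|b-\Theta V\|_\infty\le\ell^{-7/2}$ for a constant unitary matrix $V$.

## 6 Learning from a single trajectory

### 6.1 Initial estimation

We observe one trajectory of length $T$. With $\bar u_t=(u_{t-1}^\top,\dots,u_{t-2\tau+1}^\top)^\top$, we compute the least-squares estimator (LSE)

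$$
\arg\min_G\sum_{t=2\tau}^T\|y_t-G\bar u_t\|^2.
$$

Given the inputs, the LSE is Gaussian with a known covariance $\Sigma$. Set

$$
\epsilon^2=\frac{8\sigma_z^2}{\sigma_u^2T}.\tag{5}
$$

If $\Sigma\preceq\epsilon^2I$, we obtain $\hat G$ by adding independent $\mathcal N(0,\epsilon^2I-\Sigma)$ noise to the LSE. Otherwise, or if the LSE is not unique, we return $\hat n=0$.

### 6.2 Order recovery

Define

$$
T_0=\tau d_u\,\ell^3\log\frac1\delta,\qquad T_1=\frac{\sigma_z^2}{\sigma_u^2}\,\frac{d\,\ell^{34}}{\Delta^2}\log\frac1\delta.
$$

**Theorem 6.1.** Suppose that Assumption 3.1 holds.

*(a) No overestimation.* We have $\mathbb P(\hat n>n)\le2\delta$.

*(b) Order recovery.* If $T\gtrsim\max(T_0,T_1)$, then $\hat n=n$ with probability at least $1-3\delta$.

Unlike the single-trajectory threshold of [1], the algorithm needs no bound on the $\mathcal H_\infty$ norm of the system.

## 7 Learning from multiple trajectories

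### 7.1 Initial estimation

We now observe $T'$ independent trajectories started at zero. Each has inputs $u_1,\dots,u_N$ and outputs $y_2,\dots,y_{N+1}$, where $N=4\tau$. Thus $T=NT'$. We estimate $g_0,\dots,g_{N-1}$ by least squares from all the equations

$$
y_{t+1}=\sum_{k<t}g_ku_{t-k}+z_{t+1},\qquad1\le t\le N.
$$

We keep the first $2\tau-1$ blocks and proceed as in Section 6.1, with $\epsilon$ given by (5).

### 7.2 Order recovery

**Theorem 7.1.** *(a) No overestimation.* For every $\tau$ and $T$, the estimator $\hat n$ is $\delta$-safe.

*(b) Order recovery.* If Assumption 3.1 holds and $T\gtrsim\max(T_0,T_1)$, then $\hat n=n$ with probability at least $1-2\delta$.

By (a), the estimator belongs to the class covered by Proposition 4.1. For every system, $T_1$ exceeds that lower bound by a factor of order $d\,\ell^{34}$ only.

## 8 Comparison with singular value thresholding

By Proposition 4.2(a), $\Delta^{-2}\le\tau/s_n^2(H_\tau)$ for every window. The following example shows that the gap can be a factor $n$ for all windows at once.

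Take $d_u=d_y=1$ and $n\ge2$. Let $g_0=n$, $g_{n-1}=\sqrt n$, and $g_t=0$ otherwise. Then $H$ is supported on the first $n$ coordinates. If $E$ is the matrix that reverses these coordinates, then

$$
H=\sqrt n\,E+n\,e_0e_0^\top,\qquad H^\dagger=\frac{E}{\sqrt n}-e_{n-1}e_{n-1}^\top.
$$

Each term of $H^\dagger$ has $2\to\infty$ norm at most $1$, so $\Delta\ge1/2$. Also $\|H^\dagger\|\ge1$, so $s_n(H_\tau)\le1$ for every $\tau$.

With $\tau=2n$, All-Pass Refinement recovers the order from $(n+\sigma_z^2/\sigma_u^2)\,\mathrm{polylog}(n)\log(1/\delta)$ samples.

Both thresholds of [1] satisfy $\xi\ge4(\sigma_z/\sigma_u)\sqrt{\tau/T}$ with $\tau>n$. Hence $\xi>2$ whenever $T\le4n\sigma_z^2/\sigma_u^2$. On the event $\xi\ge2\|\hat H_\tau-H_\tau\|$ for which these thresholds are designed, Weyl's inequality then gives $s_n(\hat H_\tau)\le1+\xi/2<\xi$. Thresholded Ho-Kalman thus underestimates the order. When $\sigma_z^2/\sigma_u^2\ge n$, it needs $n/\mathrm{polylog}(n)$ times more samples at fixed confidence.

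## 9 Conclusion

For stable systems with Gaussian output noise, the sample complexity of order recovery is governed by the $\mathcal H_2$ distance to lower order. Up to a factor $d\,\mathrm{polylog}(\tau d)$ and a burn-in, finding the order of an unknown system costs no more than distinguishing it from one known system of lower order.

We have not optimized the exponent of the logarithm, and we do not claim that the factor $d$ or the burn-in is optimal. For a single trajectory, safety is proved only under Assumption 3.1. Process noise and non-Gaussian noise remain open.

## Appendix A: Proofs

We use the following classical facts. They hold for matrix functions with constants independent of the dimension.

- *Bernstein.* A trigonometric polynomial $f$ of degree $k$ satisfies $\mathrm{Lip}(f)\le k\|f\|_\infty$.
- *Jackson.* A Lipschitz function $f$ is uniformly within $O(\mathrm{Lip}(f)/(k+1))$ of a trigonometric polynomial of degree $k$.
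- *Fejér and Dirichlet.* The kernel of $\mathcal F$ is a probability density with first absolute moment $O(\log D/D)$. On trigonometric polynomials of degree $D$, we have $\|P_+\|_{\infty\to\infty}\lesssim\log D$.

Integrating the tail bound of [22, Theorem 1.5] gives, for a centered Gaussian $k_1\times k_2$ matrix $Y$ with $\log(k_1+k_2)\le q$,

$$
(\mathbb E\|Y\|^q)^{1/q}\lesssim\sqrt q\,\max\big(\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|\big)^{1/2}.\tag{6}
$$

We also record some properties of admissible functions. Note that $\log(Dd)\le4\ell$. If $a=FO^{-1}$ is admissible, then $\|F^{\pm1}\|_\infty\le2$, and $\mathrm{Lip}(a)\lesssim D$ by Bernstein's inequality. For $x\in\mathcal K_a$ we have $F^*x\perp\mathbb H^2$, so $z^{2D}F^*x$ is a polynomial of degree less than $2D$. Hence

$$
\dim(\mathcal K_a\oplus\mathcal K_{\tilde a})\le2Dd\le e^{5\ell},\qquad\mathrm{Lip}(x)\lesssim D\|x\|_\infty.\tag{7}
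$$

### A.1 Proof of Proposition 4.1

Let $g'$ be stable, of order less than $n$. The Kullback–Leibler divergence between the laws of the data under $g$ and $g'$ is

$$
\frac1{2\sigma_z^2}\,\mathbb E\sum_t\|((g-g')*u)_t\|^2\le\frac{T\sigma_u^2}{2\sigma_z^2}\sum_t\|g_t-g'_t\|_F^2.\tag{8}
$$

The event $\{\hat n=n\}$ has probability at least $1-\delta$ under $g$, and at most $\delta$ under $g'$. By data processing [21], the divergence is at least $\log(1/(2.4\delta))$. Take the infimum over $g'$. $\square$

### A.2 Proof of Proposition 4.2

(a) If $g'$ has order less than $n$, its Hankel matrix $H'_\tau$ has rank less than $n$. Thus $s_n^2(H_\tau)\le\|H_\tau-H'_\tau\|_F^2\le\tau\sum_t\|g_t-g_t'\|_F^2$.

(b) View $g$ as the operator $x\mapsto\sum_jg_jx_j$ on $\mathbb H^2$. Then $(Hx)_i=g(z^ix)$, and the $\mathcal H_2$ norm is the Hilbert–Schmidt norm.

Let $\Phi$ be inner. The columns of the functions $z^i\Phi$, $i\ge0$, form an orthonormal basis of $\Phi\mathbb H^2$. The distance from $g$ to the operators that vanish on $\Phi\mathbb H^2$ is therefore $\|H\Phi\|_F$, where $\|H\Phi\|_F^2=\sum_k\|H\Phi e_k\|_2^2$. It is attained by $gP_\Phi$. This is a stable system of order at most $\dim\mathcal K_\Phi$, and it is real if $\Phi$ has real coefficients.

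*Lower bound.* Let $g'$ have order less than $n$, and let $\Phi\mathbb H^2$ be the kernel of its Hankel operator. The distance from $g$ to $g'$ is at least $\|H\Phi\|_F$. By counting dimensions, there is a nonzero $y=\Phi h\in\mathcal K_\Theta$ with $h\in\mathbb H^2$. Since $(\Phi-P_\Theta\Phi)h\in\Theta\mathbb H^2$, we have $y=P_\Theta((P_\Theta\Phi)h)$. As $\|y\|_2=\|h\|_2$,

$$
1\le\|P_\Theta\Phi\|_\infty=\|H^\dagger H\Phi\|_\infty\le\|H^\dagger\|_{2\to\infty}\|H\Phi\|_F.
$$

*Upper bound.* Choose state coordinates such that $AA^\top+BB^\top=I$. Let $\pi(x)=\sum_jA^jBx_j$. Then $(Hx)_i=CA^i\pi(x)$ and $\ker\pi=\ker H$.

Let $x\in\mathcal K_\Theta$ be nonzero with real coefficients. Set $\xi=\pi(x)$ and $X=\sum_jA^j\xi\xi^\top(A^\top)^j$, and scale $x$ so that $\|X\|=1$. Then $I-X=LL^\top$, where $L$ has $k\le n-1$ columns. Moreover,

$$
LL^\top+\xi\xi^\top=I-AXA^\top=ALL^\top A^\top+BB^\top.
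$$

Hence there is a real orthogonal matrix of size $k+d_u$ such that

$$
\begin{pmatrix}L&\xi e_1^\top\end{pmatrix}=\begin{pmatrix}AL&B\end{pmatrix}\begin{pmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{pmatrix}.
$$

Its transfer function $\Phi=\mathsf D+z\mathsf C(I-z\mathsf A)^{-1}\mathsf B$ is inner, real, and of degree at most $k$. Iterating $L=AL\mathsf A+B\mathsf C$ gives $L=\sum_jA^jB\mathsf C\mathsf A^j$. Therefore

$$
\pi(\Phi)=B\mathsf D+AL\mathsf B=\xi e_1^\top.
$$

It follows that $\Delta\le\|H\Phi\|_F=\|Hx\|_2$ and that $x=P_\Theta\Phi e_1$. Since $\|\Phi e_1\|_\infty=1$, (3) gives

$$
\|x\|_\infty\lesssim\log(2+\mathrm{Lip}(\Theta))\,\|Hx\|_2/\Delta.
$$

This inequality is homogeneous in $x$. It extends to complex $x\in\mathcal K_\Theta$ by separating the real and imaginary parts of the coefficients. Apply it to $x=H^\dagger y$. $\square$

### A.3 Proof of Proposition 5.1

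*One factor.* Let $L$ be a deterministic operator with values in a space of dimension at most $d$. We claim that

$$
(\mathbb E\|L\mathcal ZK\|^q)^{1/q}\lesssim\sigma\ell\sqrt{dq}\;\|K\|_{2\to\infty}\|L\|.\tag{9}
$$

Let $p=2\tau-1$. For each $p$-th root of unity $\zeta$, put $e_\zeta x=\sum_{j<\tau}\zeta^jx_j$. The discrete Fourier transform of the noise array gives

$$
LZK=\frac\sigma{\sqrt p}\sum_\zeta L_\zeta W_\zeta K_\zeta,\qquad L_\zeta=LP_{\tilde a}e_{\bar\zeta}^*,\quad K_\zeta=e_\zeta K,
$$

where the $W_\zeta$ are independent standard complex Gaussian $d_y\times d_u$ matrices.

Parseval's identity gives $p^{-1}\sum_\zeta L_\zeta L_\zeta^*\preceq\|L\|^2I$. By (3) with $b=z^\tau I$, we have $\|K_\zeta\|\lesssim\ell\|K\|_{2\to\infty}$. For $Y=LZK$,

$$
\mathbb EYY^*=\frac{\sigma^2}p\sum_\zeta\|K_\zeta\|_F^2\,L_\zeta L_\zeta^*,\qquad\mathbb EY^*Y=\frac{\sigma^2}p\sum_\zeta\|L_\zeta\|_F^2\,K_\zeta^*K_\zeta.
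$$

Both have norm $O(\sigma^2d\,\ell^2\|K\|_{2\to\infty}^2\|L\|^2)$, so (6) gives (9) for $\mathcal Z=Z$. The operator $Z'^*$ has the same form, and the block case follows from the triangle inequality.

*Decoupling.* Let $\mathcal Z_1,\dots,\mathcal Z_j$ be independent copies of $\mathcal Z$, and realize $\mathcal Z$ as $j^{-1/2}\sum_i\mathcal Z_i$. The residuals $\mathcal Z_i-j^{-1/2}\mathcal Z$ are independent of $\mathcal Z$. Their joint law is unchanged when they are all multiplied by the same complex number of modulus one. Expand the product $L\mathcal Z_1K\cdots\mathcal Z_jK$ in the residuals. Every term that contains a residual then has conditional mean zero, so

$$
\mathbb E[L\mathcal Z_1K\cdots\mathcal Z_jK\mid\mathcal Z]=j^{-j/2}L(\mathcal ZK)^j.
$$

Apply Jensen's inequality, and then (9) conditionally to each factor in turn. For $1\le j\le q$ and a large enough $c_0$, this yields

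$$
(\mathbb E\|L(\mathcal ZK)^j\|^q)^{1/q}\le\big(c\,\sigma\ell R\sqrt{dqj}\big)^j\|L\|\le\Big(\frac\theta{2e}\Big)^j\|L\|.
$$

By Markov's inequality, $\|L(\mathcal ZK)^j\|\le(\theta/2)^j\|L\|$ with probability at least $1-e^{-q}$.

*Union bound.* By (7), there is a grid of at most $e^{5\ell}$ points on which every function in the domain of $\mathcal Z$ attains half of its supremum norm. Apply the last bound for every $j\le q$ to two families of operators $L$: the maps $y\mapsto(Ky)(z)$ for $z$ in the grid, and the coordinate functionals of an orthonormal basis. With probability at least $1-2qe^{5\ell-q}\ge1-e^{-10\ell}$,

$$
\|K(\mathcal ZK)^j\|_{2\to\infty}\le R\theta^j\quad(j\le q),\qquad\|(\mathcal ZK)^q\|\le e^{5\ell/2}(\theta/2)^q\le\theta^q.
$$

For $j>q$, factor out powers of $(\mathcal ZK)^q$ on the right. $\square$

### A.4 Proof of Proposition 5.2

We begin with the noiseless compression $M=P_{\tilde a}H|_{\mathcal K_a}$.

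**Lemma A.1.** Under the hypotheses of Proposition 5.2:

(i) $\dim\mathcal K_a=n+\dim\mathcal K_\phi$, and $\ker M=\mathcal K_a\cap\ker H$ has dimension $\dim\mathcal K_\phi$.

(ii) $\|\Pi\|_{2\to\infty}\lesssim\sqrt m$ and $\|\Pi-\Pi_0\|_{\max}\lesssim\gamma\ell m$.

(iii) $\|x\|_\infty\lesssim(\ell/\Delta)\|Mx\|_2$ for all $x\in\mathcal K_a\ominus\ker M$.

*Proof.* Let $\mathcal D=P_a-P_{\Theta\phi}$. By (2), its kernel is $O(\min(D,\gamma/|z-w|))$. By Schur's test, $\mathcal D$ has norm $O(\gamma\ell)$ on both $L^2$ and $L^\infty$. The self-adjoint operator $J=(I-\mathcal D)^{-1}$ thus satisfies $J=I+O(\gamma\ell)$ on both spaces.

Since $\|\mathcal D\|<1$, the projection $P_{\Theta\phi}$ maps $\mathcal K_a$ bijectively onto $\mathcal K_{\Theta\phi}=\mathcal K_\Theta\oplus\Theta\mathcal K_\phi$. On $\mathcal K_a$ it coincides with $I-\mathcal D$, so its inverse is $J$. For $x_0\in\mathcal K_{\Theta\phi}$ we have $Jx_0-x_0\in\Theta\phi\mathbb H^2$, and so $HJx_0=Hx_0$. Therefore

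$$
\mathcal K_a\cap\ker H=J(\Theta\mathcal K_\phi).
$$

The range of $H$ is $\mathcal K_{\tilde\Theta}\subset\mathcal K_{\tilde\Theta\tilde\phi}$. Hence $Mx=(I+\tilde{\mathcal D})Hx$, and $\|Mx\|_2\ge\|Hx\|_2/2$. This proves (i).

Let $\mathcal G=\Pi_0J^2\Pi_0$, viewed as an operator on $\Theta\mathcal K_\phi$. Then $\Pi=EE^*$, where $E=J\mathcal G^{-1/2}\Pi_0$. By (3), $\|\Pi_0\|_{2\to\infty}\lesssim\sqrt m$. Also $\|\mathcal G-I\|\lesssim\gamma\ell$. Thus $\|E-\Pi_0\|_{2\to\infty}\lesssim\gamma\ell\sqrt m$, and (ii) follows from (1).

For (iii), put $x_1=P_\Theta x=H^\dagger Hx$. Proposition 4.2 gives $\|x_1\|_\infty\lesssim(\ell/\Delta)\|Mx\|_2$. We have $x-Jx_1\in\ker M$ and $\Pi_0x_1=0$. Hence

$$
x=(I-\Pi)Jx_1=Jx_1-J\mathcal G^{-1}\Pi_0(J^2-I)x_1.
$$

By (3), $\|\Pi_0(J^2-I)\|_{\infty\to\infty}\lesssim\gamma\ell^2\le\ell^{-3/2}$. The same bound shows that $\mathcal G^{-1}$ has norm at most $2$ for the supremum norm on $\Theta\mathcal K_\phi$. Thus $\|x\|_\infty\lesssim\|x_1\|_\infty$. $\square$

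It remains to bound $\hat\Pi-\Pi$. By (4),

$$
(\ell\eta/\Delta)^2\le\kappa m.\tag{10}
$$

Let $\mathcal R$ be the inverse of $\begin{pmatrix}\eta I&-M^*\\M&\eta I\end{pmatrix}$, and define $\mathcal R_\tau$ in the same way from $M_\tau$. Both have norm at most $1/\eta$.

If $(x,y)=\mathcal Rf$ with $\|f\|_2\le1$, then $\|x\|_2\le1/\eta$ and $\|Mx\|_2\le2$. Split $x$ into $\Pi x$ and $(I-\Pi)x$. Lemma A.1 and (10) give $\|x\|_\infty\lesssim\sqrt m/\eta$, and the same bound holds for $y$. Thus $\|\mathcal R\|_{2\to\infty}\lesssim\sqrt m/\eta$.

The operator $H-H_\tau$ is supported on the antidiagonals of index at least $\tau$. So $\|M-M_\tau\|\le\epsilon\le\kappa\eta$, and the resolvent identity gives $\|\mathcal R_\tau-\mathcal R\|_{2\to\infty}\lesssim\kappa\sqrt m/\eta$.

Now apply Proposition 5.1 to $K=\mathcal R_\tau$. Here $\theta\lesssim\sigma\sqrt{dm}\,\ell^2/\eta=\kappa$. The inverse computed by the probe therefore exists and equals $\sum_j(-1)^j\mathcal R_\tau(\mathcal Z\mathcal R_\tau)^j$. Taking upper left blocks,

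$$
\|\hat Q-Q\|_{2\to\infty}\lesssim\kappa\sqrt m,\qquad Q=\eta^2(\eta^2I+M^*M)^{-1}.
$$

Write $Q=\Pi+Q_1$, where $Q_1$ acts on $\mathcal K_a\ominus\ker M$. Since $\|MQ_1\|\le\eta$, Lemma A.1(iii) and (10) give $\|Q_1\|_{2\to\infty}^2\lesssim\kappa m$. In particular $\|Q\|_{2\to\infty}\lesssim\sqrt m$. Finally, $QQ^*=\Pi+Q_1Q_1^*$, so (1) yields $\|\hat Q\hat Q^*-\Pi\|_{\max}\lesssim\kappa m$. $\square$

### A.5 Proof of Proposition 5.3

*The spectral factor.* For a Hermitian trigonometric polynomial $E=\sum_{|k|\le D}E_kz^k$, set $E_+=E_0/2+\sum_{k>0}E_kz^k$. Then $E_++E_+^*=E$, and $\|E_+\|_\infty\le c_3\ell\|E\|_\infty$ for a universal constant $c_3$.

Let $E=F^*F-I$, with $\|E\|_\infty\le\ell^{-9/4}$. Consider the polynomials $Y$ of degree at most $D$ with $\|Y\|_\infty\le1/(4c_3\ell)$. The map $Y\mapsto(E-Y^*Y)_+$ sends this ball into itself and is a $\frac12$-contraction. Its fixed point defines $O_F=I+Y$, which satisfies $O_F^*O_F=F^*F$.

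By the maximum principle, $O_F$ is invertible on the closed disk. So $FO_F^{-1}$ is inner and admissible. The contraction also gives, for two such polynomials $F$ and $\Phi$,

$$
\|O_F-O_\Phi\|_\infty\le2c_3\ell\,\|F^*F-\Phi^*\Phi\|_\infty.\tag{11}
$$

**Lemma A.2.** Assume (4). Let $\kappa\le\alpha\le\ell^{-5}$ and $1\le\Lambda\lesssim m_0$. Let $\varphi$ be bounded and analytic in the disk, and suppose that

$$
\|f-\Theta\varphi\|_\infty\le\alpha,\qquad\|\varphi-\psi\|_\infty+\|\psi^*\psi-I\|_\infty\le\ell^{-7/3},\qquad\mathrm{Lip}(\psi)\le\Lambda
$$

for some function $\psi$. Then $\mathrm{In}(f)$ and $\phi=\mathrm{In}(\varphi)$ are defined, and

$$
\|\mathrm{In}(f)-\Theta\phi\|_\infty\lesssim\alpha\ell^2,\qquad\mathrm{Lip}(\phi)\le c_1\Lambda,
$$

where $c_1$ is a universal constant.

*Proof.* Let $F=P_+\mathcal Ff$ and $\Phi=\mathcal F\varphi$. Since $(\Lambda+\tau)\log D/D\le\kappa$, both $\mathcal F\psi-\psi$ and $\mathcal F(\Theta\varphi)-\Theta\Phi$ are $O(\kappa)$ uniformly. Therefore

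$$
\|\Phi-\psi\|_\infty\lesssim\ell^{-7/3},\qquad\|F-\Theta\Phi\|_\infty\lesssim\alpha\ell.
$$

So $F^*F$ and $\Phi^*\Phi$ are within $\ell^{-9/4}$ of $I$, and within $O(\alpha\ell)$ of each other. The first bound follows from (11).

We also obtain $\|\phi-\psi\|_\infty\le1/10$. Hence $\|\phi(ze^{it})-\phi(z)\|\le\min(2,\frac15+\Lambda|t|)$. By Poisson's formula, $\|\phi(sz)-\phi(z)\|\le1/2$ for $1-c/\Lambda\le s\le1$, where $c>0$ is small and universal. Thus $\|\phi^{-1}\|\le2$ on this annulus. The reflection identity $\phi(\lambda)=(\phi(1/\bar\lambda)^*)^{-1}$ then gives $\|\phi(\lambda)\|\le2$ for $|\lambda|\le1+c/\Lambda$. Cauchy's estimate proves the second bound. $\square$

We set $c_2=4c_1$.

*Initialization.* Since $\mathrm{Lip}(\Theta^*)\le\tau\le\kappa m_0$, Jackson's theorem gives a trigonometric polynomial $v_0$ of degree $m_0$ within $O(\kappa)$ of $\Theta^*$. Apply Lemma A.2 with $f=z^{m_0}I$, $\varphi=\psi=z^{m_0}v_0$ and $\Lambda=4m_0$. Since $\mathrm{In}(f)=f$, this proves (a).

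For (b), let $\|b-\Theta\phi\|_\infty\le\beta$ with $\mathrm{Lip}(\phi)\le c_2m$. We apply Proposition 5.2 to each of the two probes, conditionally on the past.

*Steps 1–2.* The function $z^mb$ is $((c_2+1)m,\beta)$-matched through $z^m\phi$. Write $k_m=\sum_{s<m}\omega_sz^s$. Then $\sum_s\omega_s=1$ and $\int|k_m|=1/h\le2/m$.

Let $f$ be the argument of $\mathrm{In}$ in Step 2. Let $f^\circ$ be the same integral with $\Pi$ in place of $\hat\Pi$. Then $\|f-f^\circ\|_\infty\lesssim\kappa$, and

$$
f^\circ=\sum_{s<m}\omega_s\,z^{m-s}\,\Pi(z^sb).
$$

The range of $\Pi$ lies in $\Theta\mathbb H^2$. So $f^\circ=\Theta\varphi$ *exactly*, with $\varphi$ bounded and analytic.

Replacing $\Pi$ by $\Pi_0$ and $b$ by $\Theta\phi$ changes the integral by $O(\beta\ell)$. For $s<m$, the columns of $z^s\Theta\phi$ lie in $\Theta\mathcal K_{z^m\phi}$, which is the range of $\Pi_0$. The modified integral is therefore $z^m\Theta\phi$. Thus $\|\varphi-z^m\phi\|_\infty\lesssim\ell^{-5/2}$.

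Lemma A.2, with $\psi=z^m\phi$ and $\alpha=O(\kappa)$, shows that $a$ is $(O(m),O(\kappa\ell^2))$-matched through some inner $\phi_1$. This error no longer depends on $\beta$.

*Steps 3–4.* Now $\Pi_0=\Theta P_{\phi_1}\Theta^*$, and $\|\hat\Pi-\Pi_0\|_{\max}\lesssim\kappa\ell^3m$. By (2),

$$
(\Theta\phi_1)(z)\,(\Theta\phi_1)(w)^*+(1-z\bar w)\,\Pi_0(z,w)=\Theta(z)\Theta(w)^*.
$$

Consequently, for some $\nu=O(\kappa\ell^3)=O(\ell^{-6})$,

$$
\|S(z,w)-\Theta(z)\Theta(w)^*\|\le\nu\qquad\text{whenever }|z-w|\le2\pi/m.\tag{12}
$$

*Step 5.* The polar factor is a closest unitary matrix, so $\|U_l-\Theta(\alpha_{l+1})\Theta(\alpha_l)^*\|\le2\nu$. Consecutive matrices $\Theta(\alpha_l)^*\Gamma_l$ thus differ by at most $2\nu$. Since $\alpha_m=\alpha_0$, we get $\|\Gamma_m-I\|\le2m\nu$, and so $\|\Omega\|\le\pi m\nu$.

The unitary matrices $V_l=\Theta(\alpha_l)^*\Gamma_le^{-il\Omega/m}$ satisfy $V_m=V_0$ and $\|V_{l+1}-V_l\|\le(2+\pi)\nu$. By (12), $\mathrm{Patch}_m(S)$ is within $\nu$ of $\Theta V_l$ on the $l$-th arc.

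The piecewise linear interpolant of the $V_l$ has Lipschitz constant $O(m\nu)$. By Jackson's theorem, it is within $O(\nu)$ of a trigonometric polynomial $v_0$ of degree $\lfloor m/2\rfloor$. For $m=1$ we take $v_0=V_0$.

Put $\varphi=\psi=z^{\lfloor m/2\rfloor}v_0$. This is a polynomial of degree at most $m$, within $O(\nu)$ of a unitary matrix at every point. So $\mathrm{Lip}(\psi)\le2m$. Apply Lemma A.2 to $f=z^{\lfloor m/2\rfloor}\mathrm{Patch}_m(S)$ with $\alpha=O(\nu)$. The new $b$ is within $O(\ell^{-4})\le\beta$ of $\Theta\,\mathrm{In}(\varphi)$, and $\mathrm{Lip}(\mathrm{In}(\varphi))\le2c_1m=c_2m/2$. For $m=1$, $\mathrm{In}(\varphi)=V_0$ is constant. $\square$

### A.6 Proof of Proposition 5.4

Write $\hat M_i=M_\tau+Z_i$ and $K=\hat M_0^{-1}$.

(a) Condition on $\hat M_0$. We may assume that it is invertible, since otherwise the test does not accept. As $\operatorname{rank}M_\tau\le n<\dim\mathcal K_b$, there is a unit vector $v$ with $v^*KM_\tau=0$. Let

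$$
\mu_i=v^*(I-K\hat M_i)\cdots(I-K\hat M_1)v,\qquad\mu_0=1.
$$

We have $v^*(I-K\hat M_i)=v^*-v^*KZ_i$. Given the past, $\mu_i$ is therefore a circular complex Gaussian variable with mean $\mu_{i-1}$ and some variance $s^2$.

If $s>0$, its density on the disk of radius $|\mu_{i-1}|/2$ around zero is at most

$$
\frac{e^{-|\mu_{i-1}|^2/(4s^2)}}{\pi s^2}\le\frac4{e\pi|\mu_{i-1}|^2}.
$$

Splitting the expectation at this disk gives $\mathbb E[\,|\mu_i|^{-1}\mid\text{past}]\le(2+4/e)/|\mu_{i-1}|\le4/|\mu_{i-1}|$. This also holds when $s=0$. Hence $\mathbb E|\mu_q|^{-1}\le4^q$. Since $\|\Xi\|\ge|\mu_q|$, Markov's inequality proves (a).

(b) Here $\phi$ is constant. By Lemma A.1, both spaces have dimension $n$, and $\|M^{-1}\|_{2\to\infty}\lesssim\ell/\Delta$. Since $\|M-M_\tau\|\le\epsilon$, a Neumann series shows that $K_*=M_\tau^{-1}$ satisfies $\|K_*\|_{2\to\infty}\le R$ with $R\lesssim\ell/\Delta$. By (4), the constant $\theta$ of Proposition 5.1 is at most $\kappa$, and $R\sigma\le1$.

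Condition on $Z_0$, in the event of Proposition 5.1 for $K_*$. Then $K$ exists, and

$$
K_j:=(KZ_0)^jK=\sum_{i\ge0}(-1)^i\binom{i+j}jK_*(Z_0K_*)^{i+j}
$$

satisfies $\|K_j\|_{2\to\infty}\le R\theta^j(1-\theta)^{-j-1}\le2R(2\theta)^j$.

Since $I-K\hat M_i=K(Z_0-Z_i)$, we can write $\Xi=\Xi'(Z_0-Z_1)$. Here $\Xi'$ is a signed sum of $2^{q-1}$ words

$$
K_{j_0}Z_{i_1}K_{j_1}\cdots Z_{i_s}K_{j_s},
$$

with distinct indices $i_1,\dots,i_s\ge2$ and $s+j_0+\dots+j_s=q-1$. Apply (9) successively to each row of each word, and sum using (7). This gives

$$
\mathbb E[\,\|\Xi'\|\mid Z_0]\le2Re^{5\ell}(c\theta)^{q-1}.
$$

Unconditionally, the Frobenius norm gives $\mathbb E\|Z_0-Z_1\|\le2\sigma\tau d\le2\sigma e^\ell$. By two applications of Markov's inequality, with overall probability at least $1-3e^{-\ell}$,

$$
\|\Xi\|\le4e^{8\ell}(c\kappa)^{q-1}\le8^{-q}.\qquad\square
$$

### A.7 Proof of Theorem 5.5

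The $r$ runs are independent. By Proposition 5.4(a), each returns a value larger than $n$ with probability at most $2^{-q}\le1/4$.

Since $\sigma^2\lesssim\epsilon^2\ell\log(1/\delta)$, the hypotheses of (b) imply (4). By Propositions 5.3 and 5.4(b), a run then ends with a $(0,\beta)$-matched $b$ of degree $n$, and returns $n$, except with probability $6\ell e^{-10\ell}+3e^{-\ell}\le1/4$. This proves (c).

In both cases, Hoeffding's inequality shows that at least half of the runs fail with probability at most $e^{-r/8}\le\delta$. Taking the median proves (a) and (b). $\square$

### A.8 Proof of Theorem 6.1

Replace $g_t$ by zero for $t\ge2\tau-1$. By (8), Assumption 3.1 and Pinsker's inequality, this changes the law of the data by at most $\delta/2$ in total variation.

Under the new law, the LSE has conditional mean $G_\tau$. Given inputs for which $\Sigma\preceq\epsilon^2I$, the array $\hat G$ is thus distributed as $G_\tau+\epsilon W$. Theorem 5.5 applies to this array and to the original system. This proves (a).

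Let $\bar T=T-2\tau+1$. Theorem 2.1 of [7] states that if $\bar T\gtrsim\tau\max(\log\tau+d_u,\log(1/\delta))$, then

$$
\sum_{t=2\tau}^T\bar u_t\bar u_t^\top\succeq\frac{\sigma_u^2\bar T}2\,I
$$

with probability at least $1-\delta$. For $T\gtrsim T_0$ this condition holds and $\bar T\ge T/2$, so $\Sigma\preceq\epsilon^2I$ on this event. Assumption 3.1 and $T\gtrsim T_1$ imply the hypotheses of Theorem 5.5(b). Adding the three error probabilities proves (b). $\square$

### A.9 Proof of Theorem 7.1

The regression equations are exact for every system, so the LSE has conditional mean $G_\tau$. Part (a) follows from Theorem 5.5(a), whose proof also covers the zero system. For (b), it suffices to show that $\Sigma\preceq\epsilon^2I$ with probability at least $1-\delta$.

Let $U$ be the regressor matrix of one trajectory. Its $t$-th row is $(u_t^\top,\dots,u_1^\top,0,\dots,0)$, and

$$
\Psi:=\mathbb EU^\top U=\sigma_u^2\operatorname{diag}\big((N-k)I_{d_u}\big)_{0\le k<N}.
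$$

The Gaussian matrix $Y=U\Psi^{-1/2}$ satisfies $\mathbb EY^\top Y=I$ and $\|\mathbb EYY^\top\|\le d_u(1+\log N)$. By (6) and Markov's inequality, there is a level $L=O(d_u\ell^2)$ such that $\mathbb E[\|Y\|^2\mathbf 1_{\|Y\|^2>L}]\le1/2$.

The $T'$ matrices $Y^\top Y\mathbf 1_{\|Y\|^2\le L}$ are independent and positive semidefinite. They have norm at most $L$ and mean at least $I/2$. By the matrix Chernoff bound [22, Theorem 1.1], their sum is at least $(T'/4)I$, except with probability $Nd_u\,e^{-T'/(16L)}$. This probability is at most $\delta$ when $T\gtrsim T_0$.

On this event, the rows of the LSE are conditionally independent, each with covariance at most $4\sigma_z^2\Psi^{-1}/T'$. The retained blocks have $N-k\ge N/2$. Hence $\Sigma\preceq8\sigma_z^2/(\sigma_u^2T)\,I=\epsilon^2I$. $\square$
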